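# On the Location of the Optimal Value Between the Polyhedral Bounds for Standard Quadratic Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

At each level $r$, the polyhedral approximations of the copositive cone due to de Klerk and Pasechnik and to Yıldırım enclose the optimal value of a standard quadratic optimization problem in an interval. We ask where in this interval the optimal value can lie. Let $\theta(n,r)$ be the largest fraction of the gap that can be added to the lower bound without exceeding the optimal value of any instance in $n$ variables. We prove that $\theta(n,r)\ge 1/(2+2\sqrt n+4n/(r+2))$ for all $n$ and $r$, and we compute $\theta(n,0)$. We then determine $\theta(n,r)$ up to a factor $1+o(1)$ as $n\to\infty$, uniformly in $r$. For fixed $\eta>0$ and sufficiently large $n$, it equals $(r+2)/n$ whenever $r+2\le(2-\eta)\sqrt n$, and the stable set problem provides a worst case. The constant $2$ is best possible. Beyond this threshold the fraction saturates, and it is asymptotic to $3\sqrt3/(2\sqrt n)$ when $n$ and $r/\sqrt n$ tend to infinity.

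**Key words:** Copositive cone, standard quadratic optimization, polyhedral approximations, pairwise independence.

**AMS Subject Classifications:** 90C20, 90C26, 90C05, 60C05.

## 1 Introduction

Let $\mathcal S^n$ be the space of real symmetric $n\times n$ matrices, let $e$ be the all-ones vector, and put $E=ee^T$. We write $Q[x,y]=x^TQy$ and $Q[x]=Q[x,x]$. The *standard quadratic optimization problem* with data $Q\in\mathcal S^n$ is

$$\mu^*:=\min_{x\in\Delta_n}Q[x],\qquad \Delta_n:=\{x\in\mathbb R^n_+:e^Tx=1\}.\tag{1}$$

Equivalently, $\mu^*$ is the largest $t$ for which $Q-tE$ belongs to the copositive cone $\mathcal C=\{X\in\mathcal S^n: X[x]\ge0\text{ for all }x\in\Delta_n\}$ [2].

For a level $r=0,1,\ldots$, we always write $k:=r+2$. De Klerk and Pasechnik [6] introduced polyhedral cones $\mathcal I^r\subseteq\mathcal C$. Replacing $\mathcal C$ by $\mathcal I^r$ gives the lower bound (see [1])

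$$\mu_l^r=\min_{z\in\mathbb N^n,\ e^Tz=k}\frac{Q[z]-\sum_i z_iQ_{ii}}{k(k-1)}=\min_{i_1,\ldots,i_k}\frac1{k(k-1)}\sum_{a\ne b}Q_{i_ai_b},\tag{2}$$

where the indices $i_1,\ldots,i_k$ may repeat. Yıldırım [12] introduced polyhedral cones $\mathcal O^r\supseteq\mathcal C$, which give the upper bound

$$\mu_u^r=\min_{d\in\delta(n,r)}Q[d],\qquad \delta(n,r):=\bigcup_{j=2}^{k}\{d\in\Delta_n:jd\in\mathbb N^n\}.\tag{3}$$

Thus $\mathcal I^r$ consists of the matrices with $\mu_l^r\ge0$, and $\mathcal O^r$ of those with $\mu_u^r\ge0$.

The length of the interval $[\mu_l^r,\mu_u^r]$ is well understood. Bomze and de Klerk [1] proved $O(1/r)$ estimates for the lower bound and for grid search. Yıldırım [12] obtained the tight inequality $\mu_u^r-\mu_l^r\le(\max_iQ_{ii}-\mu^*)/(r+1)$. De Klerk, Laurent, and Sun [4] showed that grid search has error $O(1/r^2)$ on each fixed instance (see also [5]). Sağol and Yıldırım [11] described the instances on which either bound is exact.

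These results do not locate $\mu^*$ within the interval at a given level. In the examples of [12], it is at or near the upper end. This suggests asking how close it can be to the *lower* end. Define $\theta(n,r)$ as the largest $\theta\in[0,1]$ such that

$$\mu^*\ \ge\ \mu_l^r+\theta\,(\mu_u^r-\mu_l^r)\qquad\text{for all }Q\in\mathcal S^n.\tag{4}$$

Then $1/\theta(n,r)-1$ is the worst ratio of the error of the upper bound to that of the lower bound on the same instance. Any positive weight in (4) turns the two bounds into a better lower bound whenever they differ. To our knowledge, this quantity has not been studied.

We first prove that

$$\theta(n,r)\ge\frac1{2+2\sqrt n+4n/k}\qquad\text{and}\qquad\theta(n,0)=\min\Big\{\frac2n,\frac3{n+2}\Big\}.$$

Our main result, Theorem 4.1, gives the sharp constant for large $n$. For $k\le n$, the identity matrix shows that $\theta(n,r)\le k/n$. For each fixed $\eta>0$ and all sufficiently large $n$, we show that $\theta(n,r)=k/n$ if $k\le(2-\eta)\sqrt n$, whereas $\theta(n,r)<k/n$ if $k\ge(2+\eta)\sqrt n$. Above the threshold, $\sqrt n\,\theta(n,r)$ is asymptotic to an explicit algebraic function of $k/\sqrt n$, which increases from $2$ to $3\sqrt3/2$.

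Section 2 contains the estimates that hold in every dimension. Section 3 develops a comparison inequality for quadratic forms that are nonnegative on the incidence vectors of large sets. Section 4 proves the main result and discusses its consequences, and Section 5 concludes.

## 2 Estimates in Every Dimension

In this section, we derive explicit weights for which (4) holds. Adding $tE$ to $Q$ adds $t$ to each of $\mu_l^r$, $\mu^*$, and $\mu_u^r$, so we may normalize any one of them to be zero.

The first lemma collects three elementary facts. Part (ii) is the sampling argument of Nesterov [8]; see also [4].

**Lemma 2.1** *Let $Q\in\mathcal S^n$.*

*(i) If $N\ge k$ and $p^1,\ldots,p^N\in\Delta_n$, then $\sum_{a\ne b}Q[p^a,p^b]\ge N(N-1)\mu_l^r$.*

*(ii) If $p\in\Delta_n$, then $k\mu_u^r\le(k-1)Q[p]+\sum_ip_iQ_{ii}$.*

*(iii) If (1) has an optimal solution with at most $s\le n$ positive components, then $Q$ satisfies the inequality in (4) with $\theta=\theta(s,r)$.*

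*Proof.* For (i), draw independent indices $i_a$ with distributions $p^a$. Apply (2) to every choice of $k$ of the $N$ positions, average, and take expectations. For (ii), draw $k$ independent indices with distribution $p$. Their empirical distribution lies in $\delta(n,r)$, and its expected objective value is $\frac{k-1}kQ[p]+\frac1k\sum_ip_iQ_{ii}$. For (iii), pass to a principal submatrix of order $s$ that contains the support. This preserves $\mu^*$ and cannot decrease either bound. $\square$

**Theorem 2.1** *For every $Q\in\mathcal S^n$ and every $r\ge0$,*

$$\mu_u^r-\mu^*\le\Big(1+2\sqrt n+\frac{4n}k\Big)(\mu^*-\mu_l^r).\tag{5}$$

*Consequently, $\theta(n,r)\ge1/(2+2\sqrt n+4n/k)$.*

*Proof.* The factor in (5) increases with $n$. By the restriction argument in Lemma 2.1(iii), we may therefore assume that there is an optimal solution $x>0$. Normalize $\mu^*=0$ and put $L=-\mu_l^r\ge0$. Then $x$ is an unconstrained local minimizer of $Q[\cdot]$, so $Qx=0$ and $Q$ is positive semidefinite. By Lemma 2.1(i),

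$$\sum_{a=1}^NQ[p^a]\le N(N-1)L\tag{6}$$

for any $N\ge k$ points of $\Delta_n$ whose average is $x$.

Let $h=\lceil k/\sqrt n\rceil$ and $N=(h+1)n\ge k$. Put $z_i=\lfloor Nx_i\rfloor$, $W=e^Tz\ge hn$, and $p=z/W$. Apply (6) to $z_i$ copies of the $i$th unit vector for each $i$, together with $N-W$ copies of $(Nx-z)/(N-W)$ if $W<N$. Dropping the nonnegative terms of the latter points gives

$$\sum_ip_iQ_{ii}\le\frac{N^2}WL\le\frac{(h+1)^2n}{h}L\le(k\sqrt n+4n)L.$$

Next, the point $p'=(h+1)x-hp$ lies in $\Delta_n$, and $Q[p']=h^2Q[p]$. Let $B=\lceil k/(h+1)\rceil$. Apply (6) to $Bh$ copies of $p$ and $B$ copies of $p'$. Their number $N'=B(h+1)$ lies in $[k,k+h]$, and we obtain $N'hQ[p]\le N'(N'-1)L$. Hence

$$Q[p]\le(1+k/h)L\le(1+\sqrt n)L.$$

Substituting both estimates in Lemma 2.1(ii) proves (5). $\square$

At level zero, the best weight can be computed directly.

**Theorem 2.2** *For every $n\ge1$, $\theta(n,0)=\min\{2/n,\ 3/(n+2)\}$.*

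*Proof.* The case $n=1$ is trivial. For $n\ge2$, the matrices $2I$ and $\mathrm{Diag}(1,3,\ldots,3)$ have $\mu_l^0=0$ and $\mu_u^0=1$. Their optimal values are $2/n$ and $3/(n+2)$, which proves the upper estimate.

For the lower estimate, we may assume $\mu_l^0=0$ and $\mu_u^0=1$. Then $Q$ is entrywise nonnegative, $Q_{ii}\ge1$, and $Q_{ii}+Q_{jj}+2Q_{ij}\ge4$. Let $x\in\Delta_n$ have largest component $x_1$. Suppose that $w_{ij}=w_{ji}\ge0$ satisfy $\sum_{j\ne i}w_{ij}\le x_i^2$ for all $i$. Then $w_{ij}\le x_ix_j$, so

$$Q[x]\ge\sum_{i<j}w_{ij}(Q_{ii}+Q_{jj}+2Q_{ij})+\sum_i\Big(x_i^2-\sum_{j\ne i}w_{ij}\Big)Q_{ii}\ge\sum_ix_i^2+2\sum_{i<j}w_{ij}.$$

If $x_1^2\ge\sum_{i>1}x_i^2$, take $w_{1i}=x_i^2$ and all other weights zero. This gives $Q[x]\ge x_1^2+3\sum_{i>1}x_i^2\ge3/(n+2)$. Otherwise, divide a circle into arcs of lengths $x_i^2$. Let $w_{ij}$ be the measure of the points of arc $i$ whose antipodes lie in arc $j$. Every arc is shorter than a half circle, so $\sum_{j\ne i}w_{ij}=x_i^2$ and $Q[x]\ge2\sum_ix_i^2\ge2/n$. $\square$

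## 3 Quadratic Forms That Are Nonnegative on Large Sets

Sharp constants at higher levels require a separate treatment of the diagonal and off-diagonal parts of $Q$. This section supplies the estimates for the off-diagonal part.

Let $\chi^S$ denote the incidence vector of a set $S$, and let $2\le K\le N$. We call $A\in\mathcal S^N$ *$K$-admissible* if it has zero diagonal and $A[\chi^S]\ge0$ whenever $|S|=K$. Averaging over subsets shows that the same inequality then holds whenever $|S|\ge K$.

We use the following case of a theorem of Ramachandra and Natarajan [10, Theorem 2.2]: if $0\le w_1\le\cdots\le w_m\le1$ and $w_1+\cdots+w_{m-1}\ge1$, then there are pairwise independent events with probabilities $w_1,\ldots,w_m$ whose union has probability one.

**Lemma 3.1** *If $A$ is $K$-admissible and $w\in\mathbb R^N_+$ satisfies $e^Tw\ge3K\max_iw_i$, then $A[w]\ge0$.*

*Proof.* Assume $\max_iw_i=1$. Greedily partition the indices into $K$ parts, each of weight at least $2$. By the cited theorem, each part has a random nonempty subset that contains the indices $i$ pairwise independently with probabilities $w_i$. Draw these subsets independently, and let $S$ be their union. Then $|S|\ge K$, and $A[w]=\mathbb E\,A[\chi^S]\ge0$. $\square$

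The next lemma realizes prescribed moments by an integer vector that stays close to its mean.

**Lemma 3.2** *Let $m\in\mathbb R^J$ and $\Sigma\succeq I/4$. There is a random $M\in\mathbb Z^J$ with mean $m$ and covariance $\Sigma$ that always satisfies $|M_j-m_j|\le\sqrt{J\Sigma_{jj}}+3/2$ for all $j$.*

*Proof.* Let $Y=m+(\Sigma-I/4)^{1/2}\xi$, where $\xi$ consists of independent uniform signs. Then $|Y_j-m_j|\le\sqrt{J\Sigma_{jj}}$. Given $Y$, round its coordinates independently with the standard quadratic B-spline weights. That is, if $Y_j=a+t$ with $a\in\mathbb Z$ and $|t|\le1/2$, let $M_j$ be $a-1$, $a$, or $a+1$ with probabilities

$$\tfrac12(\tfrac12-t)^2,\qquad\tfrac34-t^2,\qquad\tfrac12(\tfrac12+t)^2.$$

The conditional mean is $Y_j$, and the conditional variance is $1/4$ for every $t$. $\square$

We can now compare the values of an admissible form at two points. We write $\circ$ for the componentwise product.

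**Lemma 3.3** *For each $\epsilon\in(0,1/20]$ and each integer $J\ge1$, there is a constant $C=C(\epsilon,J)$ with the following property. Let $K\ge C$ and let $A\in\mathcal S^N$ be $K$-admissible. Suppose that $y\in[0,\epsilon]^N$, that $\phi\in[-2,2]^N$, that $e^Ty\ge(1+\epsilon)K$, and that the pairs $(y_i,\phi_i)$ take at most $J$ values. Then $A[y]\ge0$ and*

$$A[y+\phi\circ y]\le\big((1+5\epsilon)V+C\big)A[y],\qquad V:=\sum_iy_i\phi_i^2.\tag{7}$$

*Proof.* By Lemma 3.1, $A[y+u]\ge0$ whenever $|u_i|\le y_i/2$ for all $i$. In particular, $A[y]\ge0$. Adding the inequalities for $u$ and $-u$, we obtain

$$A[y+u]\ge0\quad\text{and}\quad A[u]\ge-A[y]\qquad\text{if }|u_i|\le y_i/2\text{ for all }i.\tag{8}$$

Group the indices into classes $G$ on which $(y_i,\phi_i)$ has a constant value $(y_G,\phi_G)$. Put $m_G=|G|y_G$ and $d_G=\phi_Gm_G$. Choose $m_0=m_0(\epsilon,J)$ so that $\sqrt{Jm}+3/2\le\epsilon m/4$ for all $m\ge m_0$. Call a class *large* if $m_G\ge m_0$, and let $B$ be the union of the other classes. Let $w=\phi\circ y$. Write $y'$ and $w'$ for the vectors obtained from $y$ and $w$ by setting the entries in $B$ to zero, and put $w''=w-w'$.

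We first treat the large classes. For $0\le\gamma\le(1-2\epsilon)/(V+1)$, define a matrix indexed by these classes:

$$\Sigma=\mathrm{Diag}\Big(m_G(1-y_G)+\frac{\gamma d_G^2}{|G|}\Big)-\gamma dd^T.$$

Since $\sum_Gd_G^2/m_G\le V$, the Cauchy–Schwarz inequality gives $\gamma dd^T\preceq(1-2\epsilon)\mathrm{Diag}(m)$. Thus $\Sigma\succeq\epsilon\,\mathrm{Diag}(m)\succeq I/4$. Also, $\Sigma_{GG}\le m_G$. Lemma 3.2 yields random integers $M_G$ with mean $m$, covariance $\Sigma$, and $|M_G-m_G|\le\epsilon m_G/4$. Hence $0\le M_G\le|G|$. If $C$ is large enough, then also

$$\sum_GM_G\ge(1-\epsilon/4)\big((1+\epsilon)K-Jm_0\big)\ge K.$$

Given $M$, choose independently a uniform $M_G$-element subset of each large class, and let $U$ be their union. For distinct $i,j\notin B$,

$$\Pr(i\in U)=y_i,\qquad\Pr(i,j\in U)=y_iy_j-\gamma w_iw_j.$$

For indices in different classes, the second identity follows from the off-diagonal entries of $\Sigma$. Within one class, it follows from

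$$\mathbb E[M_G(M_G-1)]=(m_G^2-\gamma d_G^2)(1-1/|G|).$$

For $S\subseteq B$, put $f(S)=A[y'+\chi^S]$. Admissibility implies

$$0\le\mathbb E\,A[\chi^{U\cup S}]=f(S)-\gamma A[w'].\tag{9}$$

Now let $S$ contain the indices $i\in B$ independently with probabilities $y_i$. Then $\mathbb Ef(S)=A[y]$, and the largest permitted $\gamma$ gives

$$A[w']\le\frac{V+1}{1-2\epsilon}A[y].\tag{10}$$

We next treat $B$, whose weight $\sum_{i\in B}y_i$ is at most $m_1:=Jm_0$. Taking $\gamma=0$ in (9) shows that $f\ge0$. Each $S\subseteq B$ has probability at least $\exp(-2m_1)\prod_{i\in S}y_i$. Therefore

$$\sum_{S\subseteq B}f(S)\prod_{i\in S}y_i\le\exp(2m_1)A[y].$$

For distinct $i,j\in B$, we have $2A_{ij}=f(\{i,j\})-f(\{i\})-f(\{j\})+f(\emptyset)$. It follows that

$$A[w'']\le4\sum_{i,j\in B}|A_{ij}|y_iy_j\le4(1+m_1)^2\exp(2m_1)A[y].\tag{11}$$

It remains to bound the cross terms. Use the second inequality in (8) with $u=(\epsilon w'-w'')/4$, and the first with $u=-\epsilon w$. This gives

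$$2A[w',w'']\le\epsilon A[w']+\epsilon^{-1}(A[w'']+16A[y]),\qquad 2A[y,w]\le\epsilon A[w]+\epsilon^{-1}A[y].$$

Together with (11), these imply $A[y+w]\le(1+\epsilon)^2A[w']+C'A[y]$, where $C'$ depends only on $\epsilon$ and $J$. Now (7) follows from (10), since $(1+\epsilon)^2/(1-2\epsilon)\le1+5\epsilon$. $\square$

## 4 The Sharp Weight

In this section, we determine $\theta(n,r)$ for large $n$. If $k\le2\sqrt n$, put $\beta=1/2$. Otherwise, let $\beta\in(0,1/2)$ solve

$$\frac{4\beta^2(1-\beta)}{3-2\beta}=\frac n{k^2}.\tag{12}$$

The left side increases from $0$ to $1/4$ on $[0,1/2]$, so $\beta$ is well defined. Set

$$\sigma:=\beta(3-2\beta)\in(0,1],\qquad\bar\theta=\bar\theta(n,r):=\frac{k\sigma}n.$$

Thus $\bar\theta=k/n$ for $k\le2\sqrt n$. For $k>2\sqrt n$, equation (12) gives

$$n\bar\theta^2=\frac{(3-2\beta)^3}{4(1-\beta)},\tag{13}$$

which increases from $4$ to $27/4$ as $\beta$ decreases from $1/2$ to $0$. In all cases, $\bar\theta\le3/\sqrt n$.

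**Theorem 4.1**

*(i) For every $\eta>0$, there is $n_0$ such that $\theta(n,r)=(r+2)/n$ whenever $n\ge n_0$ and $r+2\le(2-\eta)\sqrt n$.*

*(ii) As $n\to\infty$, we have $\theta(n,r)/\bar\theta(n,r)\to1$ uniformly in $r\ge0$. In particular, $\sqrt n\,\theta(n,r)\to3\sqrt3/2$ if $n\to\infty$ and $r/\sqrt n\to\infty$.*

*Proof.* Fix $\epsilon>0$ such that $1/\epsilon$ is an integer and at least $20$. Throughout, $n$ is sufficiently large in terms of $\epsilon$ alone. Put

$$K=\max\{k,\lceil\sqrt n\rceil\},\qquad\lambda=\min\Big\{1,\frac{kK}{4n}\Big\},$$

and note that $K\sigma/n\le3/\sqrt n$. Steps 1–4 prove

$$\theta(n,r)\ge\frac{\bar\theta}{\max\{1,\lambda+130\epsilon\}}.\tag{14}$$

Step 5 supplies matching instances.

*Step 1: Splitting coordinates.* Normalize $\mu_l^r=0$ and let $x^*$ be optimal. Put $b=2\sigma/n$. Split each $x_j^*$ into $\lfloor x_j^*/b\rfloor$ *full pieces* of size $b$ and a *remainder* of size less than $b$, discarding zero remainders. There are at most $n$ remainders. The sizes of all pieces form a positive vector $x\in\Delta_N$, where $N\ge1/b\ge K$.

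Repeat the rows and columns of $Q$ accordingly. Write the resulting matrix as $A+\mathrm{Diag}(q)$, where $A$ has zero diagonal. Then

$$\mu^*=A[x]+\sum_iq_ix_i^2.\tag{15}$$

By (2), $q\ge0$ and $A$ is $k$-admissible, hence also $K$-admissible. Define a matrix $R$ with zero diagonal by

$$R_{ij}=(k-1)A_{ij}+\tfrac12(q_i+q_j)-k\mu_u^r,\qquad i\ne j.$$

If $|S|=k$, then (3) gives

$$R[\chi^S]=(k-1)\Big(A[\chi^S]+\sum_{i\in S}q_i-k^2\mu_u^r\Big)\ge0.$$

Thus $R$ is $k$-admissible as well.

*Step 2: Moving weight away from small coordinates.* Let $u_i=nx_i/\sigma\in(0,2]$. A full piece has $u_i^2=2u_i$, and a remainder has $u_i^2\ge2u_i-1$. Hence

$$\sum_ix_iu_i=\frac\sigma n\sum_iu_i^2\ge2-\sigma\ge1.$$

By continuity, there is $\tau\in[0,2]$ for which the numbers $s_i=\min\{u_i,\tau\}$ satisfy $\sum_ix_is_i=1$. The probability vector $\pi=s\circ x$ obeys

$$\pi_i\le\frac{nx_i^2}\sigma\le\frac{4\sigma}n.\tag{16}$$

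Put $v=\sum_ix_i(s_i-1)^2$. Only remainders can have $s_i<\tau$, and the maximum of $u(\tau-u)^2$ on $[0,\tau]$ is $4\tau^3/27$. Therefore

$$v=\sum_ix_i(\tau-s_i)^2-(\tau-1)^2\le\frac{4\sigma\tau^3}{27}-(\tau-1)^2.$$

The derivative of the right side is

$$\frac{4\sigma}9\Big(\tau-\frac3{3-2\beta}\Big)\Big(\tau-\frac3{2\beta}\Big).$$

Its maximum on $[0,2]$ is thus attained at $3/(3-2\beta)$ and equals $4\beta(1-\beta)/(3-2\beta)^2$. Consequently,

$$\bar\theta Kv\le\frac{kK}n\cdot\frac{4\beta^2(1-\beta)}{3-2\beta}=\lambda.\tag{17}$$

For the last equality, use $\beta=1/2$ and $K\le2\sqrt n$ when $k\le2\sqrt n$. Otherwise, use $K=k$ and (12).

*Step 3: Using the upper bound.* For $c\in[0,1]$, let $p_i\in[0,1/2]$ solve $p_i(1-p_i)=c\pi_i$. Then $c\pi_i\le p_i\le2\pi_i$, so we can choose $c$ with $e^Tp=1$. Summing the equations gives $c=1-\sum_ip_i^2$.

By (16), $p_i\le8\sigma/n\le1/(3k)$. Hence $c\ge1-1/k$, and Lemma 3.1 gives both $A[p]\ge0$ and

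$$0\le R[p]=(k-1)A[p]+c\sum_i\pi_iq_i-kc\mu_u^r.$$

It follows that $\mu_u^r\le A[p]+\frac1k\sum_i\pi_iq_i$. Using (16) again, we obtain

$$\bar\theta\mu_u^r\le\bar\theta A[p]+\sum_iq_ix_i^2.\tag{18}$$

Let $\phi_i=p_i/x_i-1$. The identity $p_i-\pi_i=p_i^2-(1-c)\pi_i$ shows that $|p_i-\pi_i|\le16\sigma\pi_i/n$. Thus $|\phi_i-(s_i-1)|\le32\sigma/n$, and

$$|\phi_i|\le2,\qquad K\sum_ix_i\phi_i^2\le Kv+\frac{96K\sigma}n\le Kv+1.\tag{19}$$

*Step 4: Comparing $A[p]$ with $A[x]$.* Put $y=(1+2\epsilon)Kx$, so that $y_i\le7/\sqrt n\le\epsilon$. All full pieces have the same pair $(y_i,\phi_i)$, and we leave these pairs unchanged. For each remainder, round $y_i$ randomly to an adjacent multiple of $\epsilon/\sqrt n$, and round $\phi_i$ randomly to an adjacent multiple of $\epsilon$. Make all roundings independent and unbiased. Call the results $\hat y$ and $\hat\phi$.

In every outcome, $0\le\hat y_i\le7/\sqrt n$ and $|\hat\phi_i|\le2$. There are at most $J=(7/\epsilon+1)(4/\epsilon+1)+1$ distinct pairs, and

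$$e^T\hat y\ge(1+2\epsilon)K-\epsilon\sqrt n\ge(1+\epsilon)K.$$

For each remainder, rounding changes $y_i\phi_i^2$ by at most $32\epsilon/\sqrt n$. Since $K\ge\sqrt n\ge C(\epsilon,J)$, Lemma 3.3 and (19) give $A[\hat y]\ge0$ and $A[\hat y+\hat\phi\circ\hat y]\le\Gamma A[\hat y]$, where

$$\Gamma=(1+5\epsilon)\big((1+2\epsilon)(Kv+1)+32\epsilon\sqrt n\big)+C(\epsilon,J).$$

Because $A$ has zero diagonal, taking expectations replaces $\hat y,\hat\phi$ by $y,\phi$. After rescaling, we find

$$A[x]\ge0,\qquad A[p]\le\Gamma A[x].$$

By (17) and $\bar\theta\le3/\sqrt n$, we have $\bar\theta\Gamma\le\lambda+130\epsilon$ for large $n$. Now (15) and (18) yield $\bar\theta\mu_u^r\le\max\{1,\lambda+130\epsilon\}\mu^*$. This proves (14).

*Step 5: Matching instances.* If $k\le2\sqrt n\le n$, take $Q=I$. Then $\mu_l^r=0$, $\mu^*=1/n$, and $\mu_u^r=1/k$. Hence $\theta(n,r)\le k/n=\bar\theta$.

If $k>2\sqrt n$, take

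$$Q=g\,aa^T+\mathrm{Diag}(0,1,\ldots,1),\qquad a=(-\beta,1-\beta,\ldots,1-\beta)^T,\qquad g=\frac{k\beta}n.\tag{20}$$

For $d\in\Delta_n$ and $t=1-d_1$, we have $Q[d]=g(t-\beta)^2+\sum_{i>1}d_i^2$. Spreading weight $\beta$ equally over the last $n-1$ coordinates gives $\mu^*\le\beta^2/(n-1)$.

Every $d\in\delta(n,r)$ satisfies $d_i^2\ge d_i/k$. By (12),

$$\mu_u^r\ge\min_{t\in\mathbb R}\Big(g(t-\beta)^2+\frac tk\Big)=\frac\beta k-\frac1{4gk^2}=\frac\beta k\cdot\frac{2-\beta}{3-2\beta}.$$

To estimate $\mu_l^r$, note that $a_i^2=(1-2\beta)a_i+\beta(1-\beta)$ for all $i$. For $z\in\mathbb N^n$ with $e^Tz=k$, this implies

$$(a^Tz)^2-\sum_iz_ia_i^2=(a^Tz)^2-(1-2\beta)a^Tz-k\beta(1-\beta)\ge-\tfrac14-k\beta(1-\beta).$$

The diagonal summand in (20) contributes nonnegatively to (2). Hence

$$\mu_l^r\ge-\frac{\beta^2}n\cdot\frac k{k-1}\Big(1-\beta+\frac1{4k\beta}\Big).$$

Equation (12) gives $k^2\beta^2\ge3n/4$. With $\theta=\theta(n,r)$, we therefore have, uniformly in $k>2\sqrt n$,

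$$\theta\,\frac{\beta(2-\beta)}{k(3-2\beta)}\le\mu^*-(1-\theta)\mu_l^r\le\big(1+O(n^{-1/2})\big)\frac{\beta^2(2-\beta)}n.$$

Thus $\theta(n,r)\le(1+O(n^{-1/2}))\bar\theta$.

Since $\lambda\le1$ and $\epsilon$ can be arbitrarily small, (14) and Step 5 prove (ii). Under the hypothesis of (i), $\lambda\le1-\eta/2$. Choosing $130\epsilon\le\eta/2$ in (14) proves (i). $\square$

If $k\ge(2+\eta)\sqrt n$, then $\sigma$ is bounded away from $1$. Part (ii) therefore shows that the constant $2$ in part (i) cannot be increased.

### 4.1 Relations to Earlier Bounds

The estimates in [1, 4, 5, 12] bound errors from above in terms of the range of the objective function. Inequality (4) instead bounds $\mu^*-\mu_l^r$ from below by a computable quantity. It implies that the upper bound is exact whenever the lower bound is, and so it is a quantitative companion to the study of exactness in [11].

The closest earlier inequality known to us concerns level zero. Bomze, Locatelli, and Tardella [3] give the bound

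$$\mu^*\ge\mu_l^0+\Big(\sum_i(Q_{ii}-\mu_l^0)^{-1}\Big)^{-1},$$

where the last term is zero if some $Q_{ii}=\mu_l^0$. Since $Q_{ii}\ge\mu_u^0$, this yields the weight $1/n$ in (4). By Theorem 2.2, the best weight is twice as large for $n\ge4$.

Our lower estimates for $\theta(n,r)$ use only grid points with denominator $k$, while our examples allow all of $\delta(n,r)$. Theorems 2.1, 2.2, and 4.1 therefore remain valid when $\mu_u^r$ is replaced by the single-grid bound of [1].

### 4.2 The Stable Set Problem

Let $G$ be a graph with adjacency matrix $A_G$ and stability number $\alpha\ge k$, and take $Q=I+A_G$. Then $\mu^*=1/\alpha$, and some optimal solution has $\alpha$ positive components [7]. By [12, Theorem 4.2], $\mu_l^r=0$ and $\mu_u^r=1/k$. The optimal value thus lies at the fraction $k/\alpha$ of the gap.

Fix $\eta>0$ and let $\alpha$ be sufficiently large. If $k\le(2-\eta)\sqrt\alpha$, Lemma 2.1(iii) and Theorem 4.1 show that this is the smallest fraction among all instances, in any dimension, with an optimal solution of support size at most $\alpha$. If $(2+\eta)\sqrt\alpha\le k\le\alpha$, the convex instances (20) of order $\alpha$ give a strictly smaller fraction.

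### 4.3 General Copositive Programs

Inequality (4) allows the outer approximation to take part in certifying copositivity. For $0<\theta<1$, define the polyhedral cone

$$\mathcal H^r_\theta:=\{X\in\mathcal S^n:\ X+\theta tE\in\mathcal I^r\text{ and }X-(1-\theta)tE\in\mathcal O^r\text{ for some }t\in\mathbb R\}.$$

**Corollary 4.1** *We have $\mathcal I^r\subseteq\mathcal H^r_\theta$. Moreover, $\mathcal H^r_\theta\subseteq\mathcal C$ if and only if $\theta\le\theta(n,r)$.*

*Proof.* Eliminating $t$ shows that $X\in\mathcal H^r_\theta$ exactly when its bounds satisfy $(1-\theta)\mu_l^r+\theta\mu_u^r\ge0$. This gives the first claim. After a shift by a multiple of $E$, the inclusion $\mathcal H^r_\theta\subseteq\mathcal C$ is precisely (4). $\square$

For $\theta\le\theta(n,r)$, this cone can replace $\mathcal I^r$ in any copositive program. The resulting linear program has the constraints of both hierarchies and one extra variable. In the range of Theorem 4.1(i), $\mathcal H^r_{k/n}$ contains the boundary point $nI-E$ of $\mathcal C$. This matrix belongs to no cone of the inner hierarchy [9, Corollary 1].

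The comparison of the two errors does not itself extend to arbitrary linear constraints. Let $n=3$ and $a=(1,-\sqrt2,0)^T$, and consider

$$\min\{X_{33}:\ e^TXe=1,\quad a^TXa=X_{33},\quad X\in\mathcal C^*\},$$

where $\mathcal C^*$ is the completely positive cone. This problem and its dual are strictly feasible. The optimal value is zero, attained at a multiple of $xx^T$ with $x=(\sqrt2,1,0)^T$. Replacing $\mathcal C^*$ by $(\mathcal I^r)^*$ gives zero at every level, since the latter cone consists of nonnegative matrices. Replacing it by $(\mathcal O^r)^*=\mathrm{cone}\{dd^T:d\in\delta(3,r)\}$ gives a positive value at every level, since no rational $d\in\Delta_3$ satisfies $d_3=a^Td=0$.

## 5 Concluding Remarks

For standard quadratic optimization, the optimal value exceeds the polyhedral lower bound by a fraction of the gap that depends only on the dimension and the level. We gave an explicit valid fraction in all cases and determined the best one asymptotically in the dimension, uniformly over all levels. We found it exactly at level zero and, for sufficiently large $n$, at all levels with $r+2\le(2-\eta)\sqrt n$.

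We have not made the dimension threshold in Theorem 4.1(i) explicit, and the constants in Lemma 3.3 are large. For a given finite instance, Theorems 2.1 and 2.2 supply the usable weights. It would be interesting to find the precise set of pairs $(n,r)$ for which $\theta(n,r)=(r+2)/n$, and to decide whether a similar transition occurs for forms of higher degree.
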